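# Thompson Sampling Needs a Margin: An Exponential Separation in the Horizon for Markov Decision Processes with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Thompson sampling (TS) in deterministic Markov decision processes with Gaussian process (GP) priors assume smooth value functions, and the smoothness constants can be exponential in the horizon. We study a joint Matérn prior on rewards and transitions without that assumption.

First, TS fails. In every dimension and for every $\Lambda>1$, its Bayesian regret over $K$ episodes of large horizon $H$ is $\Omega(KH)$ for all $K\le\Lambda^H$. This happens with a correct prior, exact sampling and exact planning.

Second, planning in the sampled model against a small adversarial disturbance repairs it. The regret becomes $O(HK^{d/(d+\gamma)})$, where $d$ is the state-action dimension and $\gamma$ is any number between 1 and the Matérn smoothness. This holds in every dimension when the prior is conditioned on controllability, a setting in which TS still fails. For the unconditioned prior, we prove regret linear in $H$ and sublinear in $K$ for scalar states, and in any state dimension when there are enough action coordinates and the smoothness exceeds 3. The main step shows that, on average over the prior, the per-step cost of robustness vanishes with the disturbance size, uniformly in the horizon.

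## 1 Introduction

A common approach to model-based reinforcement learning (RL) is to fit a GP to the observed rewards and transitions, draw a model from the posterior, and act optimally for the draw. Bayrooti et al. (2025) call this algorithm RL-GPS and analyze it for deterministic dynamics under a multi-output GP prior. Their goal is a regret theory for continuous Markov decision processes (MDPs) that avoids strong structural assumptions.

Their analysis still requires bounded gradients and Hessians of the value functions. A value function composes the dynamics up to $H$ times, so a smooth prior gives it no useful smoothness. Near an unstable equilibrium, an exponentially small change of state can decide the rest of the episode. This leaves two questions. Does the GP prior alone make TS efficient over long horizons? If it does not, can any algorithm be efficient?

We answer the first question negatively. Optimal policies can steer to the very edge of the region from which recovery is possible. TS steers to the edge of its *sampled* region, which lies beyond the true edge about half the time. More data shrinks the overshoot, but the cost of overshooting stays of order $H$ until the overshoot is exponentially small.

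For the second question, the natural remedy is to keep a margin from the edge. For an individual model, even a tiny margin can cost a constant fraction of the return. We prove that such models are rare under the prior, uniformly in $H$.

### 1.1 Contributions

Theorem 1 shows that RL-GPS has linear Bayesian regret for exponentially many episodes. It applies to the standard Matérn prior with any smoothness $\nu>1$, any state and action dimensions, and any nonsingular output covariance.

Theorem 2 bounds the expected value lost by guarding against disturbances of size $\epsilon$. The loss is $O(H\epsilon)$ for controllable systems of any dimension, including single-input systems. It is $O(H\epsilon^\beta)$ for two families of unconditioned priors. We assume neither stability of the dynamics nor regularity of value functions.

Theorem 3 deduces that TS with a margin has regret linear in $H$ and sublinear in $K$, measured against the ordinary optimal policy. Under the same prior, the number of episodes needed to reach a small per-step regret is therefore exponential in $H$ without the margin and independent of $H$ with it.

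### 1.2 Related work

**RL with TS.** Posterior sampling has strong guarantees in tabular and linear-mixture MDPs (Osband et al., 2013; Goo and Hong, 2026). For continuous dynamics, the bounds of Osband and Van Roy (2014), Chowdhury and Gopalan (2019) and Bayrooti et al. (2025) depend on regularity constants of value functions. Gaussian transition noise removes this dependence (Kakade et al., 2020; Fan and Ming, 2021), and Flynn et al. (2026) obtain regret polynomial in $H$ for GP priors in that setting. These arguments use the noise to smooth the value function and give no bound as it vanishes.

**Limits of TS.** Russo and Van Roy (2018) construct priors under which TS neglects informative actions. Takeno and Iwazaki (2026) show that its regret in noisy GP bandits can have polynomial tails, and question the high-probability claim of Bayrooti et al. (2025). Our lower bound concerns expected regret under a standard prior. Its geometry resembles the cliff-walking example of Sutton and Barto (2018).

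**Deterministic systems.** Noise-free GP bandits admit fast rates (Iwazaki, 2025). Deterministic RL is tractable under assumptions on the optimal action-value function (Wen and Van Roy, 2017; Yang et al., 2019). Bounds that propagate errors through Lipschitz dynamics are exponential in the horizon (Curi et al., 2020). Worst-case lower bounds with exponential factors are known for kernelized cascades (Li and Scarlett, 2024) and Lipschitz MDPs (Maran et al., 2024). To our knowledge, Theorem 3 is the first bound polynomial in $H$ for deterministic Matérn dynamics without assumptions on stability or value functions.

**Robust control and smoothed analysis.** Minimax planning and constraint tightening are classical (Bertsekas and Rhodes, 1971; Iyengar, 2005; Mayne et al., 2005). Theorem 2 has two conceptual precedents. Colonius and Kliemann (2000) show, under an inner-pair condition, that control sets and chain control sets agree up to closure for all but countably many control ranges. Smoothed analysis shows that random perturbations make fragile optima unlikely (Spielman and Teng, 2004; Beier and Vöcking, 2006).

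## 2 Problem formulation

Let $\mathcal S=[-1,1]^n$, $\mathcal A=[-1,1]^{d_A}$, $\mathcal Z=\mathcal S\times\mathcal A$ and $d=n+d_A$, with $n,d_A\ge1$. A *model* is a continuous map $f=(f_R,f_S):\mathcal Z\to\mathbb R\times\mathbb R^n$. Let $\Pi$ clip each coordinate to $[-1,1]$. On playing $z=(s,a)$, the agent observes $f(z)$, earns $\Pi f_R(z)$ and moves to $\Pi f_S(z)$. Clipping reconciles a Gaussian prior with bounded states and rewards.

The model is drawn once from a known prior. There are $K$ episodes of $H$ steps. Each starts from a fresh uniform state $s_{1,k}$, independent of the model and the past. Write $V_1^\star(s;f)$ for the largest return available from $s$, and $R_k$ for the return earned in episode $k$. The Bayesian regret is
$$\mathrm{BR}(K,H)=\sum_{k=1}^K\mathbb E\big[V_1^\star(s_{1,k};f)-R_k\big].$$

We write $|\cdot|$ for the Euclidean norm and $C^\gamma$ for the Hölder space on $\mathcal Z$, with its usual meaning for integer $\gamma$. Constants $c,C$ may depend on the prior and on fixed exponents, but never on $H$ or $K$.

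**Gaussian process modeling.** Let $P=\mathrm{GP}(0,\mathbf A\,k_\nu)$. Here $k_\nu$ is a Matérn kernel with smoothness $\nu>1$ and any lengthscale, and $\mathbf A\succ0$ is the output covariance. Put $\bar\nu=\lceil\nu+d/2\rceil$. We use the following standard facts (Bogachev, 1998; van der Vaart and van Zanten, 2011; Kanagawa et al., 2018).

- For $\gamma<\nu$, the norm $\|f\|_{C^\gamma}$ is almost surely finite and has Gaussian tails.
- The reproducing kernel Hilbert space $\mathcal H$ is the vector-valued Sobolev space of order $\nu+d/2$, up to equivalent norms. Thus $c\|u\|_{C^\gamma}\le\|u\|_{\mathcal H}\le C\|u\|_{C^{\bar\nu}}$ for $\gamma<\nu$.
- Every $C^1$-ball centered at a smooth model has positive probability.
- For orthonormal $e_1,\dots,e_N\in\mathcal H$, we can write $f=f^\perp+\sum_i\xi_ie_i$, where $\xi$ is standard normal and independent of $f^\perp$.

**Controllable models.** Fix an integer $m\ge n$ and an exponent $\gamma_0\in(1,\min\{\nu,2\})$. For $B>1$, let $\mathcal C_B$ be the set of models satisfying:

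1. $\|f\|_{C^{\gamma_0}}\le B$ and $f_S(\mathcal Z)\subset[-1+1/B,\,1-1/B]^n$.
2. For all $s_1,a_1,\dots,a_m$, the Jacobian of $s_{m+1}$ with respect to $(a_1,\dots,a_m)$ has $n$-th singular value at least $1/B$.

The second requirement is a quantitative Kalman rank condition on the linearized dynamics. It permits instability, saturated actuators and irreversible traps. We write $P_B=P(\,\cdot\mid\mathcal C_B)$ whenever $P(\mathcal C_B)>0$. Appendix A shows that this holds for all large $B$.

## 3 Reinforcement learning with GP sampling and a margin

For a model $f$ and a margin $\epsilon\ge0$, set $V^\epsilon_{H+1}=0$ and
$$Q_h^\epsilon(s,a;f)=\Pi f_R(s,a)+\min_{|w|\le\epsilon}V_{h+1}^\epsilon\big(\Pi(f_S(s,a)+w);f\big),\qquad V_h^\epsilon(s;f)=\max_{a\in\mathcal A}Q_h^\epsilon(s,a;f).\tag{1}$$
These functions are continuous, so the extrema are attained. Ties are broken by a fixed measurable rule. By backward induction, $V_1^\epsilon$ is the largest return that a history-dependent strategy can guarantee against disturbances of size at most $\epsilon$. In particular, $V_1^\epsilon\le V_1^0=V_1^\star$.

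> **Algorithm 1: RL-GPS with margins $(\epsilon_k)$**
>
> For episode $k=1,2,\dots$:
> 1. Draw $\hat f_k$ from the exact posterior.
> 2. Compute $Q_h^{\epsilon_k}(\cdot,\cdot;\hat f_k)$ for $h=H,\dots,1$ using (1).
> 3. For $h=1,\dots,H$, play a maximizer of $Q_h^{\epsilon_k}(s_{h,k},\cdot;\hat f_k)$.
> 4. Condition the posterior on the new observations.

Taking $\epsilon_k=0$ gives RL-GPS with the exact posterior for noise-free observations.

## 4 Analysis

### 4.1 A lower bound for RL-GPS

**Theorem 1 (TS fails for exponentially long).** *Let $n,d_A\ge1$, $\nu>1$ and $\Lambda>1$. There is $B_0$ with the following property. If the prior is $P$, or $P_B$ with $B\ge B_0$, then there are $c>0$ and $H_0$ such that Algorithm 1 with $\epsilon_k=0$ satisfies*
$$\mathrm{BR}(K,H)\ge c\,KH\qquad\text{for all }H\ge H_0\text{ and }K\le\Lambda^H.$$

The proof, in Appendix A, finds an open set of models in which the optimal first action lands exponentially close to a cliff. Given the history, the true and sampled models are exchangeable. We show that their optimal first actions are rarely exponentially close, so the sampled action overshoots with constant probability.

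**Remark 1.** Only the first action of each episode enters the proof, so replanning within an episode does not help. The theorem also shows that the smoothness assumption of Bayrooti et al. (2025) cannot simply be dropped: exact TS admits no bound of the form $\mathrm{poly}(H)\,K^{1-c}$.

### 4.2 The price of a margin

Define
$$\mathrm{Price}(\epsilon)=\sup_{H\ge1}\ \sup_{s\in\mathcal S}\ \frac1H\,\mathbb E\big[V_1^\star(s;f)-V_1^\epsilon(s;f)\big],$$
where the expectation is over the prior.

**Theorem 2 (Robustness is cheap at every horizon).** *We have $\mathrm{Price}(\epsilon)\le C\epsilon^\beta$ for all $\epsilon\in(0,1]$ in each of the following cases.*

- *(a) The prior is $P_B$, with arbitrary $n,d_A\ge1$. Here $\beta=1$.*
- *(b) The prior is $P$, with $n=1$ and arbitrary $d_A\ge1$.*
- *(c) The prior is $P$, with $d_A\ge3n-1$ and $\nu>3$.*

*In (b) and (c), $\beta\in(0,1]$ depends only on $d$.*

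The proof is in Appendix B. We construct a nearby model $\tilde f$ in which the actions have slightly more authority. Every trajectory of $f$, however long, can be followed robustly in $\tilde f$. The robust value of $\tilde f$ is therefore almost as large as the optimal value of $f$. The map $f\mapsto\tilde f$ barely changes the Gaussian law, so the comparison transfers to expectations under the prior.

### 4.3 Performance analysis of RL-GPS with a margin

**Theorem 3 (Regret linear in the horizon).** *In any case of Theorem 2, fix $\gamma\in(1,\nu)$ and run Algorithm 1 with $\epsilon_k=k^{-\gamma/(d+\beta\gamma)}$. Then, for all $H,K\ge1$,*
$$\mathrm{BR}(K,H)\le C\,H\,K^{\frac{d}{d+\beta\gamma}}.$$

**Remark 2.** The per-step regret $\mathrm{BR}/(KH)$ is at most $\delta$ after $C\delta^{-1-d/(\beta\gamma)}$ episodes, whatever the horizon. Under any prior covered by both Theorems 1 and 3, the regret of RL-GPS at $K=\lfloor\Lambda^H\rfloor$ exceeds the best achievable Bayesian regret by a factor exponential in $H$. This already occurs for the plain Matérn prior with one state and one action coordinate.

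**Remark 3.** In all three cases, the exponent of $K$ can be made to tend to zero as $\nu\to\infty$. In case (a) it can be taken below $1/2$ once $\nu>d$. The proof also covers any sequence of initial states fixed in advance.

### 4.4 Proof of Theorem 3

Call episode $k$ *surprising* if $|f(z)-\hat f_k(z)|>\epsilon_k$ at some pair $z$ visited in that episode. Let $N$ count the surprising episodes.

**Step 1: Return of an unsurprising episode.** In such an episode, each true transition is among those allowed in (1) for $\hat f_k$. With $z_{h,k}=(s_{h,k},a_{h,k})$, this gives
$$V_h^{\epsilon_k}(s_{h,k};\hat f_k)\le\Pi f_R(z_{h,k})+\epsilon_k+V_{h+1}^{\epsilon_k}(s_{h+1,k};\hat f_k).$$
Summing over $h$ yields $R_k\ge V_1^{\epsilon_k}(s_{1,k};\hat f_k)-H\epsilon_k$. In a surprising episode, the shortfall is at most $2H$.

**Step 2: Regret decomposition.** As in Osband et al. (2013), the marginal law of $\hat f_k$ is the prior. The sample is also independent of $s_{1,k}$. Hence
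$$\mathrm{BR}(K,H)\le H\sum_{k=1}^K\big(\mathrm{Price}(\epsilon_k)+\epsilon_k\big)+2H\,\mathbb EN.\tag{2}$$

**Step 3: Counting surprises.** Choose $\gamma<\gamma_1<\gamma_2<\nu$ and put $L=1+\|f\|_{C^{\gamma_2}}+\max_{k\le K}\|\hat f_k\|_{C^{\gamma_2}}$. The function $f-\hat f_k$ vanishes at all pairs visited before episode $k$. If that episode is surprising, one component exceeds $\epsilon_K/\sqrt{n+1}$ in absolute value at a visited pair.

Applying Lemma 1 below to each component of $(f-\hat f_k)/L$ gives $N\le C(L/\epsilon_K)^{d/\gamma_1}$. Gaussian tails and a union bound give $\mathbb EL^{d/\gamma_1}\le C(\log 2K)^{d/2}$. Since $\gamma<\gamma_1$ and $\epsilon_K$ is a negative power of $K$,
$$\mathbb EN\le C\epsilon_K^{-d/\gamma}=CK^{d/(d+\beta\gamma)}.$$

**Step 4: Summing the margins.** By Theorem 2, the sum in (2) is at most $C\sum_k\epsilon_k^\beta\le CK^{d/(d+\beta\gamma)}$. ∎

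### 4.5 A counting lemma for exact observations

The following is a bound of eluder-dimension type (Russo and Van Roy, 2013; see Grant and Leslie, 2020, for Hölder classes). It is proved in Appendix C.

**Lemma 1.** *Let $0<\gamma_1<\gamma_2$ and $\epsilon\in(0,1]$. Suppose real functions $u_1,\dots,u_N$ and points $z_1,\dots,z_N\in\mathcal Z$ satisfy $\|u_i\|_{C^{\gamma_2}}\le1$, $|u_i(z_i)|>\epsilon$, and $u_i(z_j)=0$ for $j<i$. Then $N\le C\epsilon^{-d/\gamma_1}$.*

## 5 Conclusion

Under a Matérn prior on deterministic dynamics, TS can need exponentially many episodes because it plans exactly for a model that is only approximately right. In the settings of Theorem 2 this cost is avoidable. A vanishing margin makes the number of episodes needed independent of the horizon.

**Limitations.** For the unconditioned prior with $n\ge2$, we prove the upper bound only when $d_A\ge3n-1$ and $\nu>3$. The other cases are covered only after conditioning on controllability. We do not claim optimal exponents in $K$, and our $\beta$ in cases (b) and (c) is small. The constant in Theorem 1 is proportional to the squared prior mass of a fixed open set and may be very small. We assume exact observations, sampling and planning, and we report no experiments.

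## Appendix A: Proof of Theorem 1

### First step: An open set of models with a cliff

Choose $\lambda\ge10$ with $\sqrt{\lambda-1}>\Lambda^{\bar\nu}$, and put $\ell=0.4/\lambda$. Write $s=(x,y)$ with $y\in[-1,1]^{n-1}$. We use three regions:

- the *core*, $|x|\le\ell$;
- the *trap*, $0.25\le|x|\le0.7$;
- the *start region*, $x\ge0.8$.

Choose a smooth $\psi$ with $|\psi|\le1/2$ that equals $\lambda x$ on the core, $\operatorname{sign}(x)/2$ on the trap and $0$ on the start region. We also require $|\psi|\ge0.4$ for $\ell\le|x|\le0.7$. Let $b_1=0.08$ and $b_i=0.02/d_A$ for $i\ge2$. Define
$$f_S^0(s,a)=\big(\psi(x)+b\cdot a,\ x/2,\ y_1/2,\dots,y_{n-2}/2\big),$$
keeping only the first coordinate if $n=1$.

Let $f_R^0$ be smooth, independent of $y$, and bounded by $0.6$ in absolute value. It equals $1/2+x$ on the core, $-1/2$ on the trap, and $\sum_{i\ge2}a_i/(2d_A)$ on the start region.

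Let $U$ be the set of $C^1$ models whose components and first partial derivatives are all within $\xi$ of those of $f^0$. Here $\xi\le\min\{0.01,\,1/n,\,\min_ib_i/2\}$ is a small constant independent of $H$. Clipping never acts on $U$.

For $f^0$, the Jacobian of $s_{m+1}$ with respect to the first coordinates of the last $n$ actions is triangular. Its entries are bounded and its diagonal is $b_12^{-j}$, $0\le j<n$. Its smallest singular value is thus bounded below, and remains so on $U$ for small $\xi$. Hence $U\cap\{\|f\|_{C^{\gamma_0}}\le B\}\subset\mathcal C_B$ for large $B$. It follows that $U$ has prior mass $\pi_0>0$ under $P$, and under $P_B$ for all $B\ge B_0$.

Fix $f\in U$, an initial state in the start region, and $H\ge40$. Let $\tau$ be the first $h\in\{2,\dots,H\}$ at which the state is outside the core, or $H+1$ if there is none. Since $|x_h|\le0.61$ for $h\ge2$, the start region is never revisited. For $h>\tau$ we have $0.29\le|x_h|\le0.61$, so the state stays in the trap.

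Core rewards are at most $0.55$ and trap rewards at most $-0.49$. The return is therefore at most $1.04\tau-0.49H+1$. On the other hand, the intermediate value theorem provides actions that keep $x_h=0$ for all $h\ge2$, so $V_1^\star\ge0.49H-0.5$.

Put $h_0=\lfloor H/2\rfloor+2$, and say that a trajectory *survives* if $\tau>h_0$. By these two bounds, **a trajectory that does not survive has regret at least $H/3$**. In particular, optimal trajectories survive.

### Second step: Optimal trajectories follow the edge

**Lemma 2.** *For small $\xi$, every optimal trajectory has first action $(\alpha,1,\dots,1)$ for some $\alpha$, and plays $(-1,\dots,-1)$ at all times $2\le h<\tau$.*

*Proof.* The first coordinate $\alpha$ of the first action is interior, since otherwise $|x_2|\ge0.05>\ell$. Define the costates by
$$p_{H+1}=0,\qquad p_h=\nabla_sf_R(z_h)+\partial_sf_S(z_h)^\top p_{h+1}.$$
The gradient of the return in the $h$-th action is $\nabla_af_R(z_h)+\partial_af_S(z_h)^\top p_{h+1}$.

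Put $\bar p=\max_{h\ge2}|p_h|$ and $E=\xi(1+\bar p)$. Replacing the derivatives of $f$ by those of $f^0$ at the same points changes these expressions by $O(E)$, uniformly in $H$.

For $h\ge2$, the coordinates of $p_h$ belonging to $y$ satisfy $p_h^{(j)}=p_{h+1}^{(j+1)}/2+O(E)$ for $2\le j\le n$, with $p^{(n+1)}=0$. They are therefore all $O(E)$. The first coordinate $\omega_h$ then satisfies
$$\omega_h=\partial_xf_R^0(z_h)+\psi'(x_h)\,\omega_{h+1}+O(E).$$
For $h>\tau$ this gives $\omega_h=O(E)$. Stationarity in $\alpha$ gives $\omega_2=O(E)$. For $2\le h<\tau$, solving forward gives
$$\omega_{h+1}=(\omega_h-1)/\lambda+O(E).\tag{3}$$
This recursion is contracting, so $\bar p\le C(1+E)$. For small $\xi$ we conclude that $\bar p\le C$ and $E=O(\xi)$.

Induction in (3) now gives $\omega_{h+1}\le-1/(2\lambda)$ for $2\le h<\tau$. At these times the derivative of the return in action coordinate $i$ is $b_i\omega_{h+1}+O(\xi)<0$, so that coordinate equals $-1$. At time 1, the derivative in coordinate $i\ge2$ is $1/(2d_A)+O(\xi)>0$, so that coordinate equals $1$. ∎

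### Third step: Overshooting is irreversible

Let $\delta=(\lambda-1)^{-\lfloor H/2\rfloor}$.

**Lemma 3.** *Consider two trajectories of $f\in U$, started at time 2, that remain in the core through time $h_0$. Suppose the first plays $(-1,\dots,-1)$ during this period. Let $\Delta$ denote the second minus the first. If $\Delta x_2\ge|\Delta y_2|_\infty$, then $\Delta x_2\le\delta$.*

*Proof.* All coordinates of $\Delta a_h$ are nonnegative, and $f_S^0$ is linear on the core. If $\Delta x_h\ge|\Delta y_h|_\infty$, then
$$\Delta x_{h+1}\ge\lambda\Delta x_h+b\cdot\Delta a_h-\xi\big(n\Delta x_h+|\Delta a_h|_1\big)\ge(\lambda-1)\Delta x_h+\xi|\Delta a_h|_1,$$
$$|\Delta y_{h+1}|_\infty\le\tfrac12\Delta x_h+\xi\big(n\Delta x_h+|\Delta a_h|_1\big)\le\Delta x_{h+1}.$$
By induction, $1\ge2\ell\ge\Delta x_{h_0}\ge\Delta x_2/\delta$. ∎

Suppose the agent opens with $(\hat\alpha,1,\dots,1)$, where $\hat\alpha>\alpha+20\delta$. Relative to the optimal trajectory,
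$$\Delta x_2\ge0.07(\hat\alpha-\alpha)>\delta,\qquad|\Delta y_2|_\infty\le0.01(\hat\alpha-\alpha).$$
By Lemmas 2 and 3, the agent does not survive, whatever it does afterwards.

### Fourth step: TS overshoots with constant probability

Fix an episode $k\le K$, with history $\mathcal F$, sample $\hat f$ and initial state $s_1=(x_1,y)$. Let $\alpha$ and $\hat\alpha$ be the first coordinates of the opening actions that the planner selects for $f$ and $\hat f$.

Put $\rho=1/(40KH)$. Let $\mathcal E_0$ be the event that $x_1\ge0.9$ and no pair played earlier has $x$-coordinate within $\rho$ of $x_1$. Then $\Pr(\mathcal E_0\mid\mathcal F)\ge1/40$.

Given $\mathcal F$, the models $f,\hat f$ are independent, identically distributed, and independent of $s_1$. So $\mathcal E=\mathcal E_0\cap\{f,\hat f\in U\}$ satisfies
$$\Pr(\mathcal E)\ge\tfrac1{40}\,\mathbb E\big[\Pr(f\in U\mid\mathcal F)^2\big]\ge\pi_0^2/40.$$
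We claim that
$$\Pr\big(\mathcal E,\ |\alpha-\hat\alpha|\le20\delta\big)\le C\delta\,(KH)^{\bar\nu}.\tag{4}$$

First let $f\sim P$. We use only that $\hat f$ is independent of $f$ given the history. Condition on $\mathcal F$, $\hat f$ and $s_1$, and assume $\mathcal E_0$ holds. Let $\varphi$ be a model whose only nonzero component is the first transition coordinate. That component is a smooth bump in $x$ of radius $\rho$, with value 1 at its center $x_1$. Then $\|\varphi\|_{\mathcal H}\le C\rho^{-\bar\nu}$.

The posterior is $P$ conditioned on the observed point values, and $\varphi$ vanishes at those points. Under the posterior we can therefore write $f=f^\perp+\zeta\varphi$, with $\zeta\sim\mathcal N(0,\|\varphi\|_{\mathcal H}^{-2})$ independent of $f^\perp$.

Fix $f^\perp$. Suppose $\zeta<\zeta'$ both give models in $U$ whose values of $\alpha$ lie within $20\delta$ of $\hat\alpha$. These models agree outside the start region. From time 2 onward, their optimal trajectories are thus surviving trajectories of a single model. They satisfy
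$$\Delta x_2\ge\zeta'-\zeta-4\delta,\qquad|\Delta y_2|_\infty\le\delta.$$
Lemmas 2 and 3 force $\zeta'-\zeta\le5\delta$. The relevant values of $\zeta$ therefore have probability at most $5\delta\|\varphi\|_{\mathcal H}$, which proves (4) for $P$.

For $P_B$, run the same agent on $f\sim P$, defining it arbitrarily on histories impossible under $P_B$. The argument above applies to this experiment. Conditioning it on $f\in\mathcal C_B$ gives the original experiment, so (4) holds with an extra factor $1/P(\mathcal C_B)$.

Finally, exchangeability of $f$ and $\hat f$ gives
$$\Pr\big(\mathcal E,\ \hat\alpha>\alpha+20\delta\big)\ge\tfrac12\big(\pi_0^2/40-C\delta(KH)^{\bar\nu}\big).$$
By the choice of $\lambda$, this is at least $\pi_0^2/160$ when $K\le\Lambda^H$ and $H$ is large. On this event, Lemma 2 applied to $\hat f$ shows that the agent opens with $(\hat\alpha,1,\dots,1)$. By the third step it loses at least $H/3$. Regret is nonnegative in every episode, so $\mathrm{BR}(K,H)\ge\pi_0^2KH/480$. ∎

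## Appendix B: Proof of Theorem 2

### B.1 Tools

Since $\mathrm{Price}\le2$, it suffices to treat small $\epsilon$. Fix $H$ and $s$, and normalize the values to $[0,1]$:
$$W^\star(f)=\frac{H+V_1^\star(s;f)}{2H},\qquad W^\epsilon(f)=\frac{H+V_1^\epsilon(s;f)}{2H}.$$
All expectations in this appendix are under $P$.

**Tracking.** Let $\tilde f$ have the same reward component as $f$. We say that $\tilde f$ *tracks $f$ with margin $\epsilon$ and accuracy $\eta$* if the following holds. For every trajectory $(z_h)$ of $f$, some strategy in $\tilde f$, started at the same state, keeps $|\tilde z_h-z_h|\le\eta$ at all times against all disturbances of size at most $\epsilon$. Tracking an optimal trajectory gives
$$W^\star(f)\le W^\epsilon(\tilde f)+C\eta\|f\|_{C^1}.\tag{5}$$

**Interpolation.** Fix $\alpha>0$. For each $\rho\in(0,1]$, there is a linear operator $I_\rho$ from continuous functions on $\mathcal Z$ into a space of smooth functions of dimension at most $C\rho^{-d}$, such that
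$$\|I_\rho u-u\|_\infty\le C\rho^\alpha\|u\|_{C^\alpha},\qquad\|I_\rho u\|_{C^{\bar\nu}}\le C\rho^{-\bar\nu}\|u\|_\infty.\tag{6}$$
It is obtained from Lagrange interpolants of fixed degree on the cells of a grid of mesh comparable to $\rho$, joined by a smooth partition of unity with bounded overlap.

**Gaussian shifts.** The next lemma is a quantitative finite-dimensional case of the nonlinear Gaussian change of variables (Ramer, 1974). Its proof is in Appendix C.

**Lemma 4.** *Let $\mathcal H_0\subset\mathcal H$ be a subspace of dimension $N\ge1$, let $\mathcal G$ be an event, and let $v:\mathcal G\to\mathcal H_0$ be measurable. Suppose that $\|v(f)\|_{\mathcal H}\le\tau$, and that $\|v(f)-v(f')\|_{\mathcal H}\le\tau\|f-f'\|_{\mathcal H}$ whenever $f-f'\in\mathcal H_0$. Then every measurable $W$ with values in $[0,1]$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,W(f+v(f))\big]\le\mathbb E\,W(f)+4N\tau.$$

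Write $F=f_S$ and $J=\partial_aF$. In each case we choose a vector field $G_f:\mathcal Z\to\mathbb R^n$ and set
$$g=I_\rho G_f,\qquad\tilde F=F+tg,\qquad\tilde f=(f_R,\tilde F).$$
We then apply Lemma 4 with $v(f)=(0,tg)$.

### B.2 Controllable systems: case (a)

Let $\mathcal G=\mathcal C_{2B}$ and $G_f(s,a)=J(s,a)\,a$. To first order, this perturbation multiplies the action by $1+t$.

On $\mathcal G$ we have $\|G_f\|_{C^{\gamma_0-1}}\le C$. Given a small constant $\theta$, we can therefore fix a constant $\rho$ such that $\|g-G_f\|_\infty\le\theta$ on $\mathcal G$. Put $\epsilon=\theta t$.

Let $(s_h,a_h)$ be a trajectory of $f\in\mathcal G$, extended arbitrarily so that its length is a multiple of $m$. In $\tilde f$, at state $s_h+e_h$, play $(1-t)a_h+u_h$. This action is admissible if $|u_h|\le t$. As long as $|e_h|,|u_h|\le t$, Taylor's theorem gives, before clipping,
$$e_{h+1}=\partial_sF(z_h)\,e_h+J(z_h)\,u_h+\zeta_h,\qquad|\zeta_h|\le2\theta t+Ct^{\gamma_0}.\tag{7}$$
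Here the term $tG_f$ has cancelled $-tJ(z_h)a_h$. The remainder $\zeta_h$ contains the disturbance and the interpolation error. For small $t$, we have $|\zeta_h|\le3\theta t$.

At the beginning of each block of $m$ steps, with current error $e$, choose the least-norm corrections that would bring (7) to zero at the end of the block if all $\zeta_h$ vanished. By controllability, there is $C_1\ge1$, independent of $\theta$, such that:

- the corrections are at most $C_1|e|$;
- the errors within the block are at most $C_1(|e|+\theta t)$;
- the error at the end of the block is at most $C_1\theta t$.

Choose $\theta=1/(C_1^2+C_1)$. Starting from $e_1=0$, induction shows that all errors and corrections are at most $t$. No state is clipped if $t\le1/(2B)$. So $\tilde f$ tracks $f$ with margin $\epsilon$ and accuracy $Ct$.

It remains to handle the conditioning. The $m$-step Jacobian depends uniformly continuously on the model, so $\mathcal C_{2B}$ contains a $C^{\gamma_0}$-neighborhood of $\mathcal C_B$ of some radius $r_0>0$. Let $\chi(f)=\big(1-\operatorname{dist}_{C^{\gamma_0}}(f,\mathcal C_B)/r_0\big)_+$.

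Since $\rho$ is constant, $|\chi(\tilde f)-\chi(f)|\le Ct$ on $\mathcal G$. For the same reason, Lemma 4 applies with $N\le C$ and $\tau\le Ct$. Together with (5), this gives
$$\mathbb E[\chi W^\star]\le\mathbb E\big[\mathbf 1_{\mathcal G}\,(\chi W^\epsilon)(\tilde f)\big]+Ct\le\mathbb E[\chi W^\epsilon]+Ct.$$
Because $W^\star\ge W^\epsilon$ and $\chi\ge\mathbf 1_{\mathcal C_B}$, we obtain $\mathbb E[\mathbf 1_{\mathcal C_B}(W^\star-W^\epsilon)]\le C\epsilon$. Dividing by $P(\mathcal C_B)$ proves (a).

### B.3 Reduction for cases (b) and (c)

Under the unconditioned prior, $J$ can lose rank, and scaling the action is no longer enough. Put $r=\lceil\nu\rceil-1$.

**Lemma 5.** *In cases (b) and (c), there is $D$, depending only on $d$, with the following property. For all small $\eta>0$, there are $\kappa\in[\eta^D,1]$, an event $\mathcal G\subset\{\|f\|_{C^r}\le1/\eta\}$ and fields $G_f$ such that:*

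1. *$P(\mathcal G)\ge1-C\eta$.*
2. *For $f,f'\in\mathcal G$, we have $\|G_f\|_{C^{r/3}}\le\eta^{-D}$ and $\|G_f-G_{f'}\|_\infty\le\eta^{-D}\|f-f'\|_{C^r}$.*
3. *Let $f\in\mathcal G$, let $g$ be smooth with $\|g-G_f\|_\infty\le\kappa/4$, and let $0<t(1+\|g\|_{C^2})\le\eta^D$. Then $(f_R,F+tg)$ tracks $f$ with margin $\eta^Dt$ and accuracy $C\eta$.*

Assume the lemma. Use (6) with $\alpha=r/3$ and $\rho=\eta^{3(2D+1)/r}$. For small $\eta$,
$$\|g-G_f\|_\infty\le C\eta^{D+1}\le\kappa/4.$$
Since $r\ge1$ and $2\le\bar\nu\le(d+2)r$, both $\rho^{-d}$ and $\rho^{-\bar\nu}$ are bounded by powers of $1/\eta$ whose exponents depend only on $d$.

We can therefore take $t=\eta^{D'}$, with $D'$ depending only on $d$, so that item 3 applies and Lemma 4 holds with $4N\tau\le\eta$. For $\epsilon=\eta^{D+D'}$, inequality (5) gives
$$\mathbb EW^\star\le P(\mathcal G^c)+C\eta\,\mathbb E\|f\|_{C^1}+\mathbb EW^\epsilon+\eta\le\mathbb EW^\epsilon+C\eta.$$
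This proves (b) and (c) with $\beta=1/(D+D')$.

It remains to prove Lemma 5. In both cases, $P(\|f\|_{C^r}>1/\eta)\le C\eta$ by Markov's inequality.

### B.4 Proof of Lemma 5 for scalar states

The perturbation will raise the local maxima of $F(s,\cdot)$ and lower its local minima. Put $q=d+1$ and $\kappa=\eta^{q^2+q}$. For $0\le j\le q$, define
$$T_ja=(1-\eta)a+(j\eta/q)\,e_1\in\mathcal A,\qquad D_j(s,a)=F(s,a)-F(s,T_ja),$$
where $e_1$ is the first coordinate vector. Let $G_f=\sum_{j=0}^qD_j$. Let $\mathcal G$ be the event that $\|f\|_{C^r}\le1/\eta$ and $\max_j|D_j(z)|\ge\kappa$ for every $z$. Item 2 is immediate.

**Item 1.** Fix $z$ and put $Y(z)=(D_0(z)-D_j(z))_{j=1}^q$. For a unit vector $u\in\mathbb R^q$, take the degree-$q$ polynomial in the first action coordinate that equals $0$ at $T_0a$ and $u_j$ at $T_ja$. Viewed as a transition function, it has $\mathcal H$-norm at most $C\eta^{-q}$, and the functional $u\cdot Y(z)$ takes the value 1 on it.

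The standard deviation of a linear functional is its norm on $\mathcal H$. So $u\cdot Y(z)$ has standard deviation at least $c\eta^q$, and $Y(z)$ has density at most $C\eta^{-q^2}$.

If $\|f\|_{C^r}\le1/\eta$ and $\mathcal G$ fails, then $|Y|\le C\kappa$ at some point of a fixed $\eta\kappa$-net of $\mathcal Z$. This has probability at most $C(\eta\kappa)^{-d}\kappa^q\eta^{-q^2}=C\eta$.

**Item 3.** Fix $(s,a)$. We find an action $a^+$ within $C\eta$ of $a$ such that $\tilde F(s,a^+)\ge F(s,a)+t\kappa/4$.

- If some $D_j\le-\kappa/(2q)$, take $a^+=T_ja$. This works provided $t(1+\|g\|_\infty)\le\kappa/(2q)$.
- Otherwise one $D_j$ is at least $\kappa$ and the other $q$ exceed $-\kappa/(2q)$. Then $G_f(s,a)\ge\kappa/2$ and $g(s,a)\ge\kappa/4$, so $a^+=a$ works.

By symmetry, there is $a^-$ within $C\eta$ of $a$ with $\tilde F(s,a^-)\le F(s,a)-t\kappa/4$.

The map $\tilde F$ is $(C/\eta)$-Lipschitz. If $|\tilde s-s|\le\eta^2\kappa t$, then $\tilde F(\tilde s,a^-)\le F(s,a)\le\tilde F(\tilde s,a^+)$. Some $\tilde a$ on the segment from $a^-$ to $a^+$ therefore has $\tilde F(\tilde s,\tilde a)=F(s,a)$.

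After a disturbance of size at most $\eta^2\kappa t$ and clipping, the state error is again at most $\eta^2\kappa t$. Induction over the steps proves item 3. ∎

### B.5 Proof of Lemma 5 for $d_A\ge3n-1$

By B.4 we may assume $n\ge2$. Here $r\ge3$. The argument uses second-order information at singular points of a control map, a standard theme of geometric control (Agrachev and Sachkov, 2004).

Put $L=1/\eta$ and $M=L^{2n}$. Write $F''[v]=\partial_a^2F(v,v)\in\mathbb R^n$. For a unit vector $p\in\mathbb R^n$, put $J^p=(\mathrm{Id}-pp^\top)J$.

Let $X$ be an $n\times d_A$ matrix, let $I$ be a set of $n$ columns, and let $i\in\{1,\dots,n\}$. Define
$$v_{I,i}(a,X)=\Big(\prod_{j\in I}(1-a_j^2)\Big)\operatorname{adj}(X_I)\,e_i,$$
extended by zeros to $\mathbb R^{d_A}$. This vector vanishes in every coordinate with $|a_j|=1$. If $\operatorname{rank}X<n$, it lies in $\ker X$. Set
$$G_f=M\,Ja-\sum_{I,i}F''\big[v_{I,i}(a,J)\big],\qquad\Xi(z,p)=|J^\top p|+\sum_{I,i}\big|p\cdot F''[v_{I,i}(a,J^p)]\big|.$$

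Let $y=\eta^{d^2+1}$ and $\kappa=y^{4n}$. Let $\mathcal G$ be the event that $\|f\|_{C^r}\le L$ and $\Xi(z,p)\ge\kappa$ for all $z,p$. The field $G_f$ is a polynomial in $(a,J,F'')$ of degree depending only on $n$, with coefficients at most $CM$. Since $r-2\ge r/3$, item 2 follows.

**Item 1.** Suppose $\|f\|_{C^r}\le L$ and $\Xi(z,p)<\kappa$. Then $|J^\top p|\le y$. Let $O=\{j:|a_j|<1-y\}$ and $o=|O|$. There are three cases.

1. We have $o<n$.
2. We have $o\ge n$, and the $(n-1)$-th singular value of $J_O^p$ is at most $y$. Then $|J_O^\top p'|\le y$ for some unit vector $p'\perp p$.
3. Neither holds. By Cauchy–Binet, the largest $(n-1)$-minor of $J_O^p$ has absolute value at least $cy^{n-1}$.

In case 3, let this minor use the columns $I_0$ and omit row $i$. For $j\in O\setminus I_0$, the vector $v_{I_0\cup\{j\},i}(a,J^p)$ is a multiple of
$$u_j=e_j+\sum_{l\in I_0}c_{jl}e_l,\qquad|c_{jl}|\le1,$$
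by a factor of absolute value at least $cy^{2n-1}$. Hence $J^pu_j=0$ and $|p\cdot F''[u_j]|\le C\kappa y^{2-4n}\le y$.

In each case, a system of linear equations in $(J,F'')(z)$ holds to within $y$. Move the coordinates of $a$ outside $O$ to the nearest of $\pm1$. The remaining parameters and the equations are counted below, using $J^pu_j\in p^\perp$.

| Case | Parameters | Dimension | Equations |
|---|---|---|---|
| 1 | $s,a_O,p$ | $2n-1+o\le3n-2$ | $d_A$ |
| 2 | $s,a_O,p,p'$ | $3n-3+o$ | $d_A+o$ |
| 3 | $s,a_O,p,(c_{jl})$ | $2n-1+o+(n-1)(o-n+1)$ | $d_A+n(o-n+1)$ |

In every row, the number of equations exceeds the dimension by at least $d_A-3n+2\ge1$, and is at most $d^2$.

For fixed parameters the equations are linearly independent. Those in $J^\top p$ concern the component of $J$ along $p$. The other first-order equations concern the orthogonal components, applied to linearly independent vectors. Each second-order equation contains a diagonal entry $p\cdot\partial^2_{a_j}F$ that appears in no other equation.

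The Gaussian vector of distinct partial derivatives in $(J,F'')(z)$ has a law independent of $z$. It is nondegenerate because $\mathcal H$ contains all polynomials. By compactness of the parameter sets, the left sides of the equations have uniformly bounded joint densities.

Now round the parameters to a fixed $y$-net. Since $\|f\|_{C^3}\le CL$, the equations still hold to within $CLy$. A union bound over the net and the finitely many discrete choices gives probability at most $CL^{d^2}y=C\eta$.

**Item 3.** For small $\eta$, we have $\|g\|_\infty+1\le\bar M:=L^{2n+2}$. Put
$$\theta=\frac{\eta^2\kappa}{4\bar M},\qquad\mu=\frac{\eta\kappa}{M},\qquad\lambda=\theta^3\mu,\qquad e_0=\eta^2\kappa t,$$
and assume $t(1+\|g\|_{C^2})\le\lambda$. We claim that whenever $|\tilde s-s|\le e_0$ and $a\in\mathcal A$, some $\tilde a\in\mathcal A$ satisfies
$$|\tilde F(\tilde s,\tilde a)-F(s,a)|\le e_0/2,\qquad|\tilde a-a|\le\eta.\tag{8}$$
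Since clipping is 1-Lipschitz, induction then gives tracking with margin $e_0/2$, which proves item 3.

For $\sigma\in[0,1]$, put $s_\sigma=s+\sigma(\tilde s-s)$ and $F_\sigma(b)=F(s_\sigma,b)+\sigma t\,g(s_\sigma,b)$. Define
$$\phi(\sigma)=\min_{b\in\mathcal A}\Big\{|F_\sigma(b)-F(s,a)|^2+\lambda^2|b-a|^4\Big\}.$$
Then $\phi$ is Lipschitz and $\phi(0)=0$. Fix $\sigma<1$ and a minimizer $b$, and let $x=F_\sigma(b)-F(s,a)$. The upper right derivative satisfies
$$D^+\phi(\sigma)\le2x\cdot\partial_\sigma F_\sigma(b),\qquad\big|\partial_\sigma F_\sigma(b)-t\,g(s_\sigma,b)\big|\le CLe_0\le\kappa t/2.\tag{9}$$
If $|x|\le\theta\sqrt{\phi}$, this gives $D^+\phi\le2\theta t\bar M\sqrt\phi$. We show that $D^+\phi\le0$ otherwise.

Suppose then that $|x|>\theta\sqrt\phi$. This implies $\lambda|b-a|^2\le|x|/\theta$. Put
$$p=-\frac{x}{|x|},\qquad\tilde J=\partial_bF_\sigma(b),\qquad\omega=\frac{2\lambda^2|b-a|^2}{|x|}\,(b-a).$$
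Then $|\omega|\le2\lambda|b-a|/\theta\le C\mu$. Below, $J$, $F''$, $G_f$, $g$ and $\Xi$ are evaluated at $(s_\sigma,b)$. The first two derivatives of $F_\sigma$ differ from $J$ and $F''$ by $O(\lambda)$.

*First-order condition.* The vector $u=\tilde J^\top p-\omega$ lies in the normal cone of the cube $\mathcal A$ at $b$. Thus $u_j=0$ when $|b_j|<1$, and $u\cdot b=|u|_1\ge|u|$. It follows that
$$p\cdot Jb\ge|J^\top p|-C\mu.\tag{10}$$

*Second-order condition.* Let $v=v_{I,i}(b,\tilde J^p)$. Both $v$ and $-v$ are feasible directions at $b$, and $u\cdot v=0$. Also $\tilde J^pv=0$, so $|\tilde Jv|=|\omega\cdot v|$. The second derivative of the objective along $v$ is nonnegative, which gives
$$p\cdot F_\sigma''[v]\le\frac{|\omega|^2+6\lambda^2|b-a|^2}{|x|}\,|v|^2\le10\mu|v|^2.$$
The map $X\mapsto F''[v_{I,i}(b,X)]$ is $CL^{2n-2}$-Lipschitz on $\{|X|\le CL\}$, and $|v|^2\le CL^{2n-2}$. Therefore
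$$p\cdot F''[v_{I,i}(b,J^p)]\le CM\mu.\tag{11}$$
Since $|J-J^p|=|J^\top p|$, the same Lipschitz bound gives, for small $\eta$,
$$\sum_{I,i}\big|F''[v_{I,i}(b,J)]-F''[v_{I,i}(b,J^p)]\big|\le(M-1)\,|J^\top p|.\tag{12}$$

A real number $w\le CM\mu$ satisfies $-w\ge|w|-2CM\mu$. Combining this with (10)–(12) yields
$$p\cdot G_f\ge\Xi-CM\mu\ge\kappa-C\eta\kappa\ge3\kappa/4.$$
Hence $p\cdot g\ge\kappa/2$, and (9) gives $D^+\phi\le0$.

In both cases, $D^+\phi\le2\theta t\bar M\sqrt\phi$. Integrating gives $\max\phi\le2\theta t\bar M\sqrt{\max\phi}$, so $\sqrt{\phi(1)}\le2\theta t\bar M=e_0/2$. A minimizer $\tilde a$ at $\sigma=1$ satisfies the first bound in (8). It also satisfies $|\tilde a-a|^2\le e_0/\lambda\le\eta^2$, because $t\le\lambda$. ∎

## Appendix C: Auxiliary proofs

### C.1 Proof of Lemma 1

Let $D$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $\gamma_2$. Fix an integer $q>D$ with $\gamma_2(q-D)\ge\gamma_1q$.

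Suppose $q$ of the points lie in a cube of side $\rho\le1$. The corresponding $q\times q$ matrix $(u_i(z_j))$ is triangular, so its determinant exceeds $\epsilon^q$ in absolute value.

Its entries are at most 1 in absolute value. By Taylor's theorem, it is entrywise within $C\rho^{\gamma_2}$ of a matrix of rank at most $D$. All but $D$ of its singular values are therefore at most $C\rho^{\gamma_2}$, and
$$\epsilon^q\le C\rho^{\gamma_2(q-D)}\le C\rho^{\gamma_1q}.$$
This is impossible for $\rho=c\epsilon^{1/\gamma_1}$ with $c$ small. Covering $\mathcal Z$ by $C\rho^{-d}$ such cubes proves the lemma. ∎

### C.2 Proof of Lemma 4

We may assume $\tau\le1/2$, since the bound is trivial otherwise. Identify $\mathcal H_0$ isometrically with $\mathbb R^N$. Write $f=f^\perp+\xi$, with $\xi$ standard normal and independent of $f^\perp$, and fix $f^\perp$.

Now $v$ is a $\tau$-Lipschitz map on a subset of $\mathbb R^N$. Extend it to $\mathbb R^N$ by Kirszbraun's theorem, and project its values onto the ball of radius $\tau$. Then $T(\xi)=\xi+v(\xi)$ is a bi-Lipschitz bijection. The change of variables formula gives
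$$\mathbb E\,W(f^\perp+\xi)=\mathbb E\big[W(f^\perp+T\xi)\,w(\xi)\big],\qquad w=e^{-\xi\cdot v-|v|^2/2}\,\big|\det(\mathrm{Id}+\nabla v)\big|.$$
The determinant has absolute value at least $(1-\tau)^N\ge e^{-2N\tau}$. Hence $1-w\le\tau|\xi|+\tau^2/2+2N\tau$, and
$$\mathbb E\,W(f^\perp+T\xi)-\mathbb E\,W(f^\perp+\xi)\le\mathbb E(1-w)_+\le4N\tau.$$
Since $W\ge0$, the first expectation is at least $\mathbb E[\mathbf 1_{\mathcal G}W(f+v(f))\mid f^\perp]$. Averaging over $f^\perp$ completes the proof. ∎
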